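\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Scal}{\mathcal{S}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title[Irrationality and undecidability in packing bounds]{Irrationality and undecidability in sharp semidefinite programming bounds\\ for packing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give two obstructions to turning a sharp semidefinite programming bound for a packing problem into an exact proof. For every real number field we construct rational containers in the plane, with a unique and rational optimal disk packing, for which the two-point bound is sharp but every exact solution generates a field containing the given one. This remains true for the three-point bound and for the first $M^c$ levels of the Lasserre hierarchy, where $M$ is the number of disks and $c>0$ is an absolute constant. We also prove, for every $k\ge2$, that it is undecidable whether the $k$-point bound is sharp for packing unit balls into a convex container of fixed dimension. For the two-point bound, dimension $9$ suffices.
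\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask whether a sharp semidefinite programming bound for a packing problem can always be made exact, and which numbers are needed to do so. We consider packings of congruent balls in a container. Their size is bounded by the Lov\'asz $\vartheta$-number (the two-point bound), by the three-point and $k$-point bounds \cite{BV,LMOV}, and by the Lasserre hierarchy \cite{LV}. A bound is \emph{sharp} if it equals the size of an optimal packing. An exact solution of a sharp bound constrains all optimal packings through complementary slackness, and this is how uniqueness theorems are usually proved.

Dostert, de Laat, and Moustrou \cite{DLM} developed a procedure that rounds numerical solutions to exact ones, and applied it to codes in spheres, spherical caps, and balls. Cohn, de Laat, and Leijenhorst \cite{CLL} made it much faster and proved the optimality of several new spherical codes. This approach rests on two expectations. The first is that an exact solution exists over the field defined by the problem and its optimal configuration. General semidefinite programs can have high algebraic degree \cite{NRS}, but the authors of \cite{DLM} report that this field sufficed for every packing problem they tried. The second is that sharpness can be recognized by a finite computation, typically by finding a polynomial solution. We show that both expectations fail for packings of congruent balls in a fixed dimension, and that they also fail for the stronger bounds.

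The closest earlier results concern polynomials and abstract graphs. Scheiderer \cite{Sch} found rational forms that are sums of squares over $\R$ but not over $\Q$, and Laplagne \cite{Lap} found one that becomes a sum of squares over an extension of odd degree. Sum-of-squares proofs can require very large coefficients \cite{OD,RW}, and Bhardwaj, Chen, and Narayanan \cite{BCN} encode semidefinite systems in the max-cut relaxation. For finite graphs, sharpness of the $\vartheta$-number is NP-hard to recognize \cite{BP}, but it is decidable.

\medskip

Our first result, Theorem~\ref{thm:disks}, says that disk packing in the plane is as complicated arithmetically as semidefinite programming itself. Given a nonempty bounded rational spectrahedron $\Scal$ and a level $t$, we construct a container of size polynomial in $t$ with a unique optimal disk packing. The container and the packing are rational, and the two-point bound is sharp. If $\Scal$ has a point over a field $\F\subseteq\R$, then the two-point bound has an exact solution over $\F$. If it has none, then no bound up to level $t$ has one. Thus every real number field is needed for some container. Moreover, for a packing of $M$ disks the degree of the field may have to be at least $2^{M^c}$, even if one is allowed to use level $M^c$; see Corollary~\ref{cor:fields}.

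To control the high levels we replace each variable of a quartic form by a sum of many bits and use the positivity behind Grigoriev's knapsack lower bound \cite{Gri}. The main step is then to show that a sum-of-squares proof on the Boolean cube can be carried out \emph{without any loss} by the two-point bound of a disk packing problem. Reductions of the kind used for NP-hardness do not give this, because a constraint imposed through a finite penalty is in general slightly violated by the semidefinite relaxation. In Lemma~\ref{lem:penalty} we arrange the constraints so that the first-order errors complete a square.

\medskip

Our second result, Theorem~\ref{thm:undecidable}, concerns convex containers. For every $k\ge2$ there is a dimension in which no algorithm decides whether the $k$-point bound is sharp for a given convex semialgebraic container, even when the container is known to hold exactly $k$ balls. The packing problem itself is decidable by Tarski's theorem, so the exact value of the relaxation is harder to determine than the quantity it relaxes. It follows that a bound can be sharp without having a polynomial optimal solution of any degree. It also follows that no computable precision separates the sharp cases from the others.

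The containers in both theorems are constructed for the purpose. We do not settle whether these phenomena occur for spheres, spherical caps, or balls.

\section{Semidefinite programming bounds for packings in containers}

\subsection{The $k$-point bounds}

Let $G$ be a graph whose vertex set $V$ is a compact metric space. We call two distinct nonadjacent vertices \emph{compatible}, and we write $I_k$ for the space of independent sets of size at most $k$. For a compact container $K\subseteq\R^d$ and a given radius, $V$ is the set of centers of the balls contained in $K$, and two centers are compatible if the balls have disjoint interiors.

Let $k\ge2$. We consider continuous functions $T\colon V\times V\times I_{k-2}\to\R$ such that each $T(\cdot,\cdot,Q)$ is a positive definite kernel, meaning that its finite principal submatrices are positive semidefinite. For nonempty $S\in I_k$ set
\[
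B_kT(S)=\sum_{\substack{Q\subseteq S\\|Q|\le k-2}}\ \sum_{\substack{x,y\in S\\Q\cup\{x,y\}=S}}T(x,y,Q).
\]
The pair $(M,T)$ is \emph{feasible} if $B_kT(S)$ is at most $M-1$ for $|S|=1$, at most $-2$ for $|S|=2$, and at most $0$ for $|S|\ge3$. The \emph{$k$-point bound} $\vartheta_k(G)$ of \cite{LMOV} is the infimum of $M$ over the feasible pairs. For $k=2,3$ these are the bounds used in \cite{DLM}.

By summation over subsets and M\"obius inversion, $(M,T)$ is feasible if and only if there are numbers $c(S)\ge0$ such that
\begin{equation}\label{eq:identity}
|I|(M-|I|)=\sum_{\substack{Q\subseteq I\\|Q|\le k-2}}\ \sum_{x,y\in I}T(x,y,Q)+\sum_{\substack{S\subseteq I\\1\le|S|\le k}}c(S)
\end{equation}
for all independent sets $I$. In particular $|I|\le M$. A solution of the two-point bound is a solution of every $k$-point bound, with $T(\cdot,\cdot,Q)=0$ for $Q\neq\emptyset$.

\subsection{Exact solutions over a field}

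Let $G$ be finite and let $\F$ be a subfield of $\R$. A solution is \emph{over $\F$} if $T$ takes its values in $\F$. An \emph{$\F$-sum of squares of degree $t$} is an expression $\sum_jc_jg_j^2$, where the $c_j\in\F$ are positive and the $g_j$ are polynomials over $\F$ of degree at most $t$. By completing squares, every positive semidefinite quadratic form over $\F$ is an $\F$-sum of squares.

For $v\in V$ let $x_v$ be the function on independent sets with $x_v(I)=1$ if $v\in I$ and $x_v(I)=0$ otherwise, and let $x_Q=\prod_{v\in Q}x_v$. A \emph{certificate of level $t$ over $\F$} for a bound $M$ is a representation of the function $M-|I|$ as an $\F$-sum of squares of degree $t$ in the $x_v$. This is an exact solution of level $t$ of the Lasserre hierarchy. Some formulations also allow nonnegative multiples of $x_S$ for $|S|\le2t$, which at most doubles the level.

For functions $g,h$ on independent sets we write $g\preceq h$ if $h-g$ is an $\F$-sum of squares of degree $1$ plus a combination of products $x_ux_v$ with nonnegative coefficients in $\F$. For affine functions $g,h,g_1,\dots,g_n$ over $\F$ we have
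\[
\pm2gh\preceq g^2+h^2\qquad\text{and}\qquad(g_1+\dots+g_n)^2\preceq n(g_1^2+\dots+g_n^2).
\]

\begin{lemma}\label{lem:convert}
Let $M$ be a positive integer.
\begin{itemize}
\item[(i)] If $M-|I|\succeq0$, then the two-point bound has a solution over $\F$ with value $M$.
\item[(ii)] A solution of the $k$-point bound over $\F$ with value $M$ gives a certificate of level $k$ over $\F$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $M-|I|=\|a+\sum_vx_vb_v\|^2+\sum_{u\ne v}c_{uv}x_ux_v$, where $c_{uv}\ge0$ and the vectors $a,b_v$ have inner products in $\F$. Evaluating at sets of size at most two gives $\|a\|^2=M$, then
\[
\beta_v:=-a\cdot b_v=(1+\|b_v\|^2)/2\ge\|b_v\|,
\]
and then $b_u\cdot b_v\le0$ for compatible $u,v$. Hence the kernel
\[
T(u,v)=M\Big(\frac{b_u}{\beta_u}+\frac aM\Big)\cdot\Big(\frac{b_v}{\beta_v}+\frac aM\Big)=\frac{M\,b_u\cdot b_v}{\beta_u\beta_v}-1
\]
is feasible.

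(ii) Since $x_Q=x_Q^2$, the right-hand side of \eqref{eq:identity} is an $\F$-sum of squares of degree $k$. Add $(M-|I|)^2$ and divide by $M$.
\end{proof}

\section{Encoding a spectrahedron in a disk packing problem}\label{sec:disks}

Throughout this section we fix an integer $t\ge2$ and a nonempty set
\begin{equation}\label{eq:S}
\Scal=\Big\{x\in[-1,1]^m: A_0+\sum_{i=1}^mx_iA_i\text{ is positive semidefinite}\Big\},
\end{equation}
where the $A_i$ are symmetric integer $n\times n$ matrices and $A_1,\dots,A_m$ are nonzero. Every nonempty bounded rational spectrahedron has this form after scaling. The \emph{size} $s$ of $\Scal$ is $n+m$ plus the sum of the absolute values of all matrix entries. None of the constructions below depends on the field $\F$.

\subsection{From spectrahedra to forms}

In the variables $y\in\R^n$, $u,v\in\R^m$, and $w\in\R$, define
\[
r_0=y^{\sf T}A_0y+\sum_{i=1}^m(u_i^2+v_i^2),\qquad r_i=y^{\sf T}A_iy-2u_iv_i\quad(1\le i\le m),
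\]
and
\[
p=\sum_{i=1}^mr_i^2+w^2r_0+(m+1)w^4.
\]
Note that $x\in\Scal$ if and only if the form $r_0+\sum_ix_ir_i$ is positive semidefinite.

\begin{lemma}\label{lem:form}
We have $p\ge w^4$, and $p$ is an $\F$-sum of squares of quadratic forms if and only if $\Scal\cap\F^m\neq\emptyset$.
\end{lemma}

\begin{proof}
For $x\in\Scal$, the identity
\[
p=\sum_i\Big(r_i-\frac{x_iw^2}2\Big)^2+w^2\Big(r_0+\sum_ix_ir_i\Big)+\Big(m+1-\frac{\|x\|^2}4\Big)w^4
\]
proves the inequality and one implication.

Conversely, let $p=\sum_jc_j(h_j+w\lambda_j+a_jw^2)^2$ over $\F$, where $h_j$ and $\lambda_j$ are quadratic and linear forms in $(y,u,v)$. Then $\sum_jc_jh_j^2=\sum_{i\ge1}r_i^2$, so each $h_j$ vanishes under the substitution $v_i=y^{\sf T}A_iy/u_i$. Subtract from $h_j$ the combination of $r_1,\dots,r_m$ that removes the monomials $u_iv_i$. The remaining monomials in $(u,v)$ become nonzero multiples of distinct Laurent monomials in $u$, so the difference is zero. Thus $-2\sum_jc_ja_jh_j=\sum_ix_ir_i$ for some $x\in\F^m$. Comparing coefficients of $w^2$ gives $r_0+\sum_ix_ir_i=\sum_jc_j\lambda_j^2$, so $x\in\Scal$.
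\end{proof}

\subsection{From forms to the cube}

A function on $\{\pm1\}^N$ has an expansion $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(\xi)=\prod_{j\in A}\xi_j$. We write $A+B$ for the symmetric difference, so that $\chi_A\chi_B=\chi_{A+B}$.

We use the following consequence of Blekherman's theorem \cite[Theorem~2.4]{LPWY}, which refines Grigoriev's result \cite{Gri}. Let $b=2d+1$, and let $g$ be a real polynomial of degree at most $d$ on $\{\pm1\}^b$. The average of $g^2$ over the slice $\sum_j\xi_j=y$ is given by a polynomial in $y$ of degree at most $2d$, and this polynomial is nonnegative for all real $y\in[-1,1]$.

\begin{lemma}\label{lem:cube}
Let $p(y_1,\dots,y_l)$ be a rational quartic form, let $d\ge2$, and replace each $y_i$ by a sum of its own $2d+1$ variables with values $\pm1$. If the resulting function on the cube is an $\F$-sum of squares of degree $d$, then $p$ is an $\F$-sum of squares of quadratic forms.
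\end{lemma}

\begin{proof}
Let $W(y)$ be the matrix, indexed by the subsets of size at most $d$ of one block of variables, whose $(A,B)$ entry is the average of $\chi_{A+B}$ over the slice with sum $y$. Its entries are rational polynomials of degree at most $2d$, and it is positive semidefinite for $y\in[-1,1]$. Averaging the given representation $\sum_jc_jg_j^2$ over a product of slices gives
\begin{equation}\label{eq:tensor}
p(y)=\sum_jc_j\,\hat g_j^{\sf T}\big(W(y_1)\otimes\dots\otimes W(y_l)\big)\hat g_j.
\end{equation}
This holds on a grid with $2d+2$ values in each coordinate, so it is an identity of polynomials.

Diagonalize $W$ over the field $\Q(y)$ as $W=\sum_i\delta_i\lambda_i\lambda_i^{\sf T}$, with $\delta_i\ne0$ and linearly independent vectors $\lambda_i$. Each $\delta_i$ is positive on a punctured neighborhood of $0$, so it is a positive rational number times a square in $\Q((y))$. Hence $W=\sum_i\gamma_i\mu_i\mu_i^{\sf T}$, with rational $\gamma_i>0$ and vectors $\mu_i$ over $\Q((y))$. The lowest-order terms in a diagonal entry cannot cancel, so the $\mu_i$ have no poles.

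Substituting this in \eqref{eq:tensor} writes $p$ as a finite positive $\F$-combination of squares in $\F[[y_1,\dots,y_l]]$. Again the lowest-order terms cannot cancel. So all these series have order at least two, and their quadratic parts give the required representation.
\end{proof}

\begin{proposition}\label{prop:f}
There is a function $f\ge0$ on $\{\pm1\}^N$ of degree at most $6$, with integer coefficients $\hat f(A)$ and exactly one zero, such that:
\begin{itemize}
\item[(i)] if $\Scal\cap\F^m\ne\emptyset$, then $f$ is an $\F$-sum of squares of degree $3$;
\item[(ii)] if $f$ is an $\F$-sum of squares of degree $12t$, then $\Scal\cap\F^m\neq\emptyset$.
\end{itemize}
Moreover, $N$ and $\phi:=\sum_A|\hat f(A)|$ are bounded by a polynomial in $st$.
\end{proposition}

\begin{proof}
Let $\tilde p(\xi)$ be obtained from the form in Lemma~\ref{lem:form} by the substitution in Lemma~\ref{lem:cube}, with $d=12t$. Since $w$ becomes an odd integer, $\tilde p\ge1$. With one more variable $\xi_0$, set
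\[
f=(1+\xi_0)\,\tilde p(\xi)+(1-\xi_0)\sum_{j\ge1}(1-\xi_j).
\]
Its only zero is $(-1,1,\dots,1)$. Part (i) follows from Lemma~\ref{lem:form} and $1\pm\xi_j=(1\pm\xi_j)^2/2$. For (ii), set $\xi_0=1$ and apply the two lemmas.
\end{proof}

\subsection{Cycles, combs, and crossings}\label{sec:graph}

We now turn $f$ into a graph. Representing Boolean variables by even cycles goes back to Fowler, Paterson, and Tanimoto \cite{FPT}, and a four-vertex crossing like our double crossing appears in \cite{Ngu}.

Let $\Acal$ and $\Bcal$ be the families of subsets of the $N$ variables of size at most $3$ and at most $6$, and let $a=|\Acal|$. For integers $\ell$ and $R\ge6$ we consider an edge-weighted graph $\Gamma$ made of the following parts.

\emph{Cycles.} For each $r\in\{1,\dots,R\}$ and $A\in\Bcal$ there is an even cycle $C_{r,A}$ of length at most $\ell$. Its vertices have alternating signs, and its edges have alternating weights $5/6$ and $1/6$. The cycles with index $r$ form the \emph{$r$-th copy}.

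\emph{Combs.} For each $A\in\Bcal$ there are $|\hat f(A)|$ combs. A comb has vertices $b_1,\dots,b_R$. Its \emph{spine} joins each $b_r$ to $b_{r+1}$ by a path of even length with alternating weights $1-r/R,\,r/R,\dots,r/R$. Its $r$-th \emph{tooth} is a path of odd length, with alternating weights $1/R,\,1-1/R,\dots,1/R$, from $b_r$ to a vertex of $C_{r,A}$ that has the sign of $\hat f(A)$. We call this vertex a \emph{foot}. All feet are distinct, and the parts are otherwise disjoint.

The weights at a vertex add up to $1$, except at a foot, where they add up to $1+1/R$. We call the cycle edges of weight $5/6$ and the tooth edges of weight $1-1/R$ \emph{heavy}. The ends of a heavy edge $h$ are denoted by $h^+$ and $h^-$, according to their signs on a cycle and arbitrarily on a tooth.

\emph{Crossings.} A crossing is a list of two or three distinct heavy edges, and no edge is in two crossings. For each $r$ and each $(A_1,A_2,A_3)\in\Bcal^3$ with $A_1+A_2+A_3=\emptyset$ there is one triple crossing $(h_1,h_2,h_3)$ with $h_i$ on $C_{r,A_i}$. There are no other triple crossings. The double crossings are arbitrary.

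The graph $G$ is obtained by replacing the ends of the edges of each crossing by four new vertices, labeled by the $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$. The \emph{cell} of $h_i^\pm$ consists of the two new vertices with $\sigma_i=\pm1$, and every other vertex of $\Gamma$ is its own cell. For each edge of $\Gamma$ we make the union of the cells of its ends a clique, and $G$ has no other edges.

For a vertex $u$ of $\Gamma$ let $x_u$ be the sum of the $x_v$ over its cell. For an edge $e=uu'$ let $z_e=1-x_u-x_{u'}$. Then $z_e=z_e^2\succeq0$. A crossing with $\nu$ edges contributes $\nu(1-z_e)$ to $\sum_ux_u$ and $1-z_e$ to $|I|$, where $e$ is any of its edges. So let $w_e$ be the weight of $e$, decreased by $(\nu-1)/\nu$ if $e$ is in a crossing with $\nu$ edges. All $w_e$ are positive, and $w_e\ge1/6$ on the cycles. There are $R\phi$ feet, so with $M=\sum_ew_e-\phi/2$ we obtain
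\begin{equation}\label{eq:count}
M-|I|=\sum_ew_ez_e+\frac1{2R}\sum_{\text{feet }u}(2x_u-1).
\end{equation}

Every $\xi\in\{\pm1\}^N$ gives an independent set $I(\xi)$ with $z_e=0$ for all $e$. On $C_{r,A}$ we choose the vertices of sign $\chi_A(\xi)$. We extend this choice alternatingly along the combs, which is possible because the feet of a comb are at even distances. At each crossing we take the vertex $\sigma$ that lies in the cells of the chosen ends. At a triple crossing it exists because $\chi_{A_1}\chi_{A_2}\chi_{A_3}=1$. By \eqref{eq:count},
\begin{equation}\label{eq:ground}
M-|I(\xi)|=f(\xi)/2.
\end{equation}
Since $f$ has a zero, $M$ is the size of an independent set.

\begin{lemma}\label{lem:lower}
If the bound $M$ for $G$ has a certificate of level $t$ over $\F$, then $\Scal\cap\F^m\ne\emptyset$.
\end{lemma}

\begin{proof}
For every vertex $v$ of $G$, the function $\xi\mapsto x_v(I(\xi))$ is a product of at most two factors $(1\pm\chi_A)/2$ with $A\in\Bcal$. Evaluating the certificate at $I(\xi)$ and using \eqref{eq:ground} shows that $f$ is an $\F$-sum of squares of degree $12t$. Now apply Proposition~\ref{prop:f}.
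\end{proof}

\subsection{Sharpness of the two-point bound}

We first work in one copy and omit the index $r$. Let $\Delta$ be the sum of the $z_e$ over its cycle edges. For a heavy edge $h$ let $X_h=x_{h^+}-x_{h^-}$. Choose a heavy edge $h_A$ on each cycle $C_A$, and write $X_A=X_{h_A}$ and $z_A=z_{h_A}$. Let $L$ be the linear map with $L(\chi_A)=X_A$ for $A\in\Bcal$.

If $h,e,h'$ are consecutive edges of a cycle, with $h$ and $h'$ heavy, then $X_h-X_{h'}=\pm(2z_e-z_h-z_{h'})$. So for every heavy edge $h$ of $C_A$, the difference $X_A-X_h$ is a combination of at most $\ell$ of the $z_e$, with coefficients of absolute value at most $2$. Therefore
\begin{equation}\label{eq:small}
\pm(X_A-X_h)\preceq2\Delta\qquad\text{and}\qquad(X_A-X_h)^2\preceq4\ell\Delta.
\end{equation}

\begin{lemma}\label{lem:product}
If $A_1,A_2,A_3\in\Bcal$ and $A_1+A_2+A_3=\emptyset$, then
\[
X_{A_3}=X_{A_1}X_{A_2}+(z_{A_1}+z_{A_2})X_{A_3}+\rho,\qquad\text{where }\pm\rho\preceq15\ell\Delta.
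\]
\end{lemma}

\begin{proof}
Let $(h_1,h_2,h_3)$ be the corresponding crossing, and set $\epsilon_i=X_{A_i}-X_{h_i}$. We have $X_{h_i}=\sum_\sigma\sigma_ix_\sigma$, and the four vertices $\sigma$ form a clique, so $X_{h_1}X_{h_2}=X_{h_3}$. Write $h=h_{A_1}$. Then
\[
\delta_1:=X_{A_1}X_{h_2}-(1-z_{A_1})X_{h_3}=\sum_{\eta=\pm1}\sum_\sigma(\eta-\sigma_1)\sigma_2\,x_{h^\eta}x_\sigma.
\]
Every product $x_{h^\eta}x_\sigma$ is $\succeq0$, and $x_{h^+}x_{h^-}=x_{h_1^+}x_{h_1^-}=0$. Hence
\[
\pm\delta_1\preceq2\big(x_{h^+}x_{h_1^-}+x_{h^-}x_{h_1^+}\big)=-2\big(x_{h^+}-x_{h_1^+}\big)\big(x_{h^-}-x_{h_1^-}\big)\preceq\epsilon_1^2/2.
\]
Define $\delta_2$ by exchanging the indices $1$ and $2$. Expanding $\epsilon_1\epsilon_2$ gives
\[
X_{A_1}X_{A_2}=(1-z_{A_1}-z_{A_2})X_{h_3}+\epsilon_1\epsilon_2+\delta_1+\delta_2.
\]
So the identity in the lemma holds with
\[
\rho=\epsilon_3-(z_{A_1}+z_{A_2})\epsilon_3-\epsilon_1\epsilon_2-(\delta_1+\delta_2).
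\]
By \eqref{eq:small}, these four terms, with either sign, are $\preceq2\Delta$, $(1+4\ell)\Delta$, $4\ell\Delta$, and $4\ell\Delta$.
\end{proof}

The term $(z_{A_1}+z_{A_2})X_{A_3}$ is of first order in the $z_e$, and we have no bound for it in terms of $\Delta$. We absorb it by using $q^2=(\chi_Cq)^2$ for all $C\in\Acal$ at once.

\begin{lemma}\label{lem:penalty}
If $f$ is an $\F$-sum of squares of degree $3$, then $L(f)+16a\ell\phi\,\Delta\succeq0$.
\end{lemma}

\begin{proof}
Let $q=\sum_{B\in\Acal}q_B\chi_B$ with $q_B\in\F$, and let $\|q\|^2=\sum_Bq_B^2$. For $B\in\Acal$ define the affine functions
\[
Y_B=\sum_{B'\in\Acal}q_{B'}X_{B+B'}\qquad\text{and}\qquad Z_B=\sum_{C\in\Acal}z_{C+B}.
\]
Apply Lemma~\ref{lem:product} to $(C+B,\,C+B',\,B+B')$, multiply by $q_Bq_{B'}$, and sum over $B,B',C\in\Acal$. This gives
\begin{align*}
aL(q^2)&=\sum_CY_C^2+2\sum_Bq_BZ_BY_B+\sum_{B,B',C}q_Bq_{B'}\rho_{B,B',C}\\
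&=\sum_B(Y_B+q_BZ_B)^2-\sum_Bq_B^2Z_B^2+\sum_{B,B',C}q_Bq_{B'}\rho_{B,B',C}.
\end{align*}
Since $Z_B^2\preceq a\Delta$ and $\sum_{B,B'}|q_Bq_{B'}|\le a\|q\|^2$, we get
\[
L(q^2)\succeq-(1+15a\ell)\|q\|^2\Delta.
\]
If $f=\sum_jc_jq_j^2$, then $\sum_jc_j\|q_j\|^2=\hat f(\emptyset)\le\phi$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $R=60a\ell\phi$. If $\Scal\cap\F^m\neq\emptyset$, then $M-|I|\succeq0$. Moreover, $G$ has a unique maximum independent set, and its size is $M$.
\end{proposition}

\begin{proof}
Let $u$ be a foot of sign $\eta$ on $C_A$, and let $h$ be the heavy cycle edge at $u$. Then $2x_u-1=\eta X_h-z_h\succeq\eta X_A-3\Delta$. By Proposition~\ref{prop:f} and Lemma~\ref{lem:penalty}, the sum of $2x_u-1$ over the feet of one copy is
\[
\succeq L(f)-3\phi\Delta\succeq-19a\ell\phi\,\Delta.
\]
Since $19a\ell\phi/(2R)<1/6$, equation \eqref{eq:count} gives $M-|I|\succeq\sum_ew_e'z_e$ with all $w_e'$ positive and rational. This proves the first claim.

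This inequality holds for $\F=\R$ because $\Scal$ is nonempty. So $|I|\le M$, and equality forces $z_e=0$ for all $e$. In that case, in each copy, $X_A=\pm1$ and $X_{A_1}X_{A_2}=X_{A_1+A_2}$ whenever the three sets are in $\Bcal$. Hence $X_A=\chi_A(\xi^r)$ in the $r$-th copy for some $\xi^r\in\{\pm1\}^N$. By \eqref{eq:count} we have $\sum_rf(\xi^r)=0$, so each $\xi^r$ is the zero of $f$. This determines all $x_u$, and therefore $I$.
\end{proof}

\subsection{Construction of the container}

\begin{proposition}\label{prop:draw}
The path lengths, the double crossings, and $\ell$ can be chosen so that $G$, with $R=60a\ell\phi$, is the packing graph of disks of diameter $1$ in a container $K\subseteq\R^2$. The vertices of $G$ are rational points, their number is polynomial in $st$, and $K$ is the union of the disks centered at them.
\end{proposition}

\begin{proof}
We start with a triple crossing. Let $n_1,n_2,n_3$ be unit vectors at mutual angles $2\pi/3$. Place the vertex $(1,1,1)$ at $g_0=0$, and the vertex whose only positive entry is $\sigma_i$ at $g_i=0.55\,n_i$. Place the outer neighbors of $h_i^+$ and $h_i^-$ at $E_i^+=0.9\,n_i$ and $E_i^-=-1.1\,n_i$. For distinct $i,j\in\{1,2,3\}$ we have
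\begin{gather*}
\|g_i-g_j\|^2=\|E_i^--g_j\|^2=0.9075,\\
\|E_i^+-g_j\|^2=1.6075,\qquad\|E_i^+-E_j^-\|^2=1.03.
\end{gather*}
Join two points if their distance is less than $1$. Then the $g_i$ form a clique, $E_i^+$ is joined exactly to $g_0$ and $g_i$, and $E_i^-$ is joined exactly to the other two. Continuing outward along the six rays, with steps between $0.75$ and $0.9$, creates only the edges of six paths. For a double crossing we omit the two rays in the directions $\pm n_3$ but keep $g_3$. At a vertex of degree three in $\Gamma$ we use three rays at angles $2\pi/3$.

Now draw one copy. Put its triple crossings and feet in a row. Connect their rays by grid paths to form the oriented closed curves $C_A$, so that the $i$-th strand of a triple crossing runs in the direction $n_i$. Lead the teeth out of a surrounding box. By giving each path its own rows and columns we ensure that paths meet only in transversal double points. These become the double crossings, and near each of them we bend the strands into the position above.

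Scale the drawing by a large absolute constant and round the corners. The arcs between the special points are then long, well separated, and nearly straight at unit scale. Along each arc we can place an induced path, with steps between $0.75$ and $0.9$, whose length has any prescribed parity. The conditions of Section~\ref{sec:graph} prescribe one parity for each arc: along a cycle the heavy edges are those traversed from $-$ to $+$, and along a tooth they are those in even position. This fixes $\ell$, which is polynomial in $N$ and $\phi$ and does not depend on $R$.

Next place $R$ translates of the box side by side, put the spines in a row below them, and connect the teeth to the spines in the same way. The new double points involve only teeth. We obtain a set $V$ of polynomial size that realizes $G$ and has no two points at distance exactly $1$. Each triangle of $G$ lies at a crossing, and by the distances above it is degenerate or has circumradius $0.55$. Every other triple contains two points at distance greater than $1$. So no circle of radius at most $1/2$ passes through three points of $V$. These properties are stable under small perturbations, and we may assume $V\subseteq\Q^2$.

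Let $K$ be the union of the closed disks of radius $1/2$ centered at $V$. It remains to show that $K$ contains no other disk of this radius. Every $x\notin V$ lies in an open disk $D$ of radius greater than $1/2$ that misses $V$. Indeed, for $x$ in the convex hull of $V$ we take the circumdisk of a Delaunay triangle containing $x$, and otherwise a disk in a separating half-plane. Some closed disk of radius $1/2$ inside $D$ contains $x$. Its center is within distance $1/2$ of $x$ and is not in $K$.
\end{proof}

\section{Encoding a computation in a convex container}\label{sec:convex}

\subsection{Counter machines}

A two-counter machine has finitely many states. One is the halting state, and each other state has an instruction of one of two kinds: increment a counter; or test a counter, decrementing it if it is nonzero. The instruction and the outcome of the test determine the next state. It is undecidable whether such a machine halts when started with both counters zero \cite{Min}. By doubling the states and adding dummy instructions, we may assume that each state is even or odd, that every step changes this parity, that the initial and halting states are even, and that the machine runs for at least $4$ steps.

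We simulate the machine by a piecewise affine map, in the spirit of \cite{KCG}. Label the states by integers and represent a counter value $j$ by $2^{-j}$. Let
\[
Z=\{\text{states}\}\times\big([0,1/2]\cup\{1\}\big)^2\subseteq\R^3,
\]
and let $z_0\in Z$ be the initial configuration. Define $\tau\colon Z\to\R^3$ as follows. An increment halves a coordinate, a test asks whether it equals $1$, and a decrement doubles it. Points in the halting state are sent to $z_0$. The map $\tau$ is affine on each component of $Z$.

For $z,z'\in Z$ write $z\sim z'$ if $z'=\tau z$ or $z=\tau z'$. If the machine halts after $n$ steps, then $n$ is even, and the edge $z_0\sim\tau z_0$ lies on a cycle of odd length $n+1$.

\begin{lemma}\label{lem:phase}
If the machine runs for at least $n\ge4$ steps, then there is a continuous map $u\colon Z\to S^1$ with $u(z)\cdot u(z')\le-\cos(\pi/n)$ whenever $z\sim z'$.
\end{lemma}

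\begin{proof}
Call an edge $\{z,\tau z\}$ \emph{ordinary} if $z$ is not in the halting state. Let $D(z)$ be the infimum of the cost of going from $z_0$ to $z$, where traversing an ordinary edge in either direction costs $1$ and a jump of length $\delta$ costs $\Lambda\delta$. Then $D$ is continuous and changes by at most $1$ along an ordinary edge.

For large $\Lambda$ we have $D\ge n$ on the halting state. Otherwise, letting $\Lambda\to\infty$ and using compactness, we find a walk of fewer than $n$ ordinary edges from $z_0$ to a point in the halting state. That point has no outgoing ordinary edge, and every other point has at most one. So a shortest such walk follows $\tau$, and the machine halts in fewer than $n$ steps, a contradiction.

Now let $u(z)=\pm\exp\big(\mathrm i\pi\min(D(z),n)/n\big)$, with the plus sign on the even states. The inequality holds on ordinary edges. It also holds on the others, since $u(z_0)=1$ and $u=-1$ on the halting state.
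\end{proof}

\subsection{A graph for the $k$-point bound}

Fix $k\ge2$. We start from the matchings of a complete graph of odd order, a known hard case for sums of squares \cite{Gri2}, and decorate them with points of $Z$. A vertex of the graph $G_k$ is a tuple
\[
v=\big(b,(z_U)_U\big),
\]
where the \emph{type} $b$ is a two-element subset of $\{1,\dots,2k+1\}$, the index $U$ runs over the five-element subsets containing $b$, and $z_U\in Z$. Two vertices $v,v'$ are compatible if $b\cap b'=\emptyset$ and $z_U\sim z_U'$ for all $U\supseteq b\cup b'$.

An independent set has at most $k$ elements. Conversely, a set $U$ contains at most two of any $k$ disjoint types, so there is an independent set of size $k$ with all coordinates in $\{z_0,\tau z_0\}$.

We say that $T$ has \emph{finite rank} if $T(x,y,Q)=\gamma(x,Q)\cdot\gamma(y,Q)$ for a continuous map $\gamma$ into a Euclidean space.

\begin{lemma}\label{lem:upper}
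If the machine runs for at least $n\ge4$ steps, then the $k$-point bound of $G_k$ has a feasible solution of finite rank with $M=k-1+1/\cos(\pi/n)$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex cone of right-hand sides of \eqref{eq:identity} with $T$ of finite rank, and let $P_j(I)=\binom{|I|}j(M-|I|)$. We have to show that $P_1\in\mathcal C$.

Let $\mu=M-k+2$. For an independent set $Q$ of size $k-2$, let $U$ be the five-element set not covered by its types. Set $\gamma(v,Q)=u(z_U)$ if the type of $v$ is contained in $U$, and $\gamma(v,Q)=0$ otherwise. For $I\supseteq Q$ and $i=|I\setminus Q|\le2$, Lemma~\ref{lem:phase} gives
\[
(\mu-1)\Big\|\sum_{v\in I}\gamma(v,Q)\Big\|^2\le i(\mu-i),
\]
with equality unless $|I|=k$. The sum of the right-hand side over these $Q\subseteq I$ is $(k-1)P_{k-1}(I)$. The slack can be absorbed in the numbers $c(S)$ with $|S|=k$, so $P_{k-1}\in\mathcal C$.

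For $1\le j\le k-2$ we have
\[
(M-j)P_j=(j+1)P_{j+1}+\sum_{Q\subseteq I,\ |Q|=j}(M-|I|)^2.
\]
Here $M-|I|=\sum_{v\in I}\lambda(v,Q)$, where $\lambda(v,Q)=M/j-1$ if the type of $v$ occurs in $Q$, and $\lambda(v,Q)=-1$ otherwise. This function is locally constant, so the last sum is in $\mathcal C$. The lemma follows by downward induction on $j$.
\end{proof}

The next lemma holds for any graph.

\begin{lemma}\label{lem:notsharp}
Let $J$ be an independent set of size $k$ in $G$. Suppose that any two distinct $v,v'\in J$ are joined by a sequence $v=v_0,v_1,\dots,v_{2l}=v'$ such that each $(J\setminus\{v,v'\})\cup\{v_i,v_{i+1}\}$ is an independent set of size $k$. Then $\vartheta_k(G)>k$.
\end{lemma}

\begin{proof}
Feasible solutions restrict to induced subgraphs, so we may assume that $G$ is finite. The right-hand sides of \eqref{eq:identity} are then the sums of squares of functions $x_Q\lambda$ and $c\,x_S$, where $\lambda=\sum_v\lambda_vx_v$ is linear. They form a closed cone, because the number of squares can be bounded by Carath\'eodory's theorem and each square is bounded by the sum. So if $\vartheta_k(G)=k$, then $|I|(k-|I|)$ is such a sum, and each term vanishes on all independent sets of size $k$.

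In particular no term $x_S$ with $S\subseteq J$ occurs. Consider a term $x_Q\lambda$ with $Q\subseteq J$, and let $v,v'\in J\setminus Q$ be distinct. Along the given sequence $\lambda_{v_i}+\lambda_{v_{i+1}}$ is constant, so $\lambda_v=\lambda_{v'}$. Since $\lambda(J)=0$, the function $\lambda$ is a constant multiple of $k-|I|$ on the sets $Q\subseteq I\subseteq J$. Hence there are numbers $c_Q$ with
\[
|I|(k-|I|)=(k-|I|)^2\sum_{Q\subseteq I,\ |Q|\le k-2}c_Q\qquad\text{for all }I\subseteq J.
\]
Averaging over the subsets of size $j$ gives $j=(k-j)g(j)$ for $j=0,\dots,k-1$, where $g$ is a polynomial of degree at most $k-2$. Both sides have degree less than $k$, so the equation also holds for $j=k$, which is false.
\end{proof}

\begin{lemma}\label{lem:halts}
If the machine halts, then $\vartheta_k(G_k)>k$.
\end{lemma}

\begin{proof}
Let $J$ be an independent set of size $k$ with all coordinates in $\{z_0,\tau z_0\}$. We call these two values opposite. Let $v,v'\in J$ be distinct, let $Q=J\setminus\{v,v'\}$, and let $U_0$ be the five-element set not covered by the types of $Q$.

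For each type $b\subseteq U_0$ and each $U\supseteq b$ with $U\ne U_0$ we choose a coordinate in $\{z_0,\tau z_0\}$, keeping the existing values for the types of $v$ and $v'$. If $|U\cap U_0|=4$, then $U$ contains no type of $Q$, and we give opposite values to complementary types in $U\cap U_0$. If $|U\cap U_0|\le3$, then $U\cap U_0$ does not contain two disjoint types, and $U$ contains at most one type of $Q$. If there is one, we take the value opposite to its $U$-coordinate, and otherwise either value.

Let $v(b,z)$ be the vertex of type $b$ with these coordinates and with $z_{U_0}=z$. It is compatible with every vertex of $Q$. Moreover, $v(b,z)$ and $v(b',z')$ are compatible whenever $b\cap b'=\emptyset$ and $z\sim z'$.

The types in $U_0$ form a Petersen graph under disjointness, and each of its edges lies on a pentagon. The edge $z_0\sim\tau z_0$ also lies on an odd cycle. So there are walks of even length from the type of $v$ to that of $v'$, and from the $U_0$-coordinate of $v$ to that of $v'$. By going back and forth along an edge we make their lengths equal. Together they give the sequence required in Lemma~\ref{lem:notsharp}.
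\end{proof}

\subsection{Construction of the container}

We say that a compact set $V\subseteq\R^d$ \emph{realizes} a graph if it is a homeomorphic image of the vertex set, and two vertices are compatible exactly when their distance is the diameter of $V$.

\begin{lemma}\label{lem:realize}
The graph $G_k$ is realized by a semialgebraic set that is defined over $\Q$ and computable from the machine, in a dimension depending only on $k$.
\end{lemma}

\begin{proof}
The function $\Phi(z,z')=\|z'-\tau z\|^2\|z-\tau z'\|^2$ is nonnegative and vanishes exactly when $z\sim z'$. For vertices of distinct types $b,b'$, let $\Psi(v,v')=\sum_{U\supseteq b\cup b'}\Phi(z_U,z_U')$ if the types are disjoint, and $\Psi(v,v')=1$ otherwise.

Since $\Phi$ is a fixed polynomial in $(z,\tau z)$ and $(z',\tau z')$, for each pair of types $\Psi$ is a sum of products of a function of $v$ and a function of $v'$, with a number of terms depending only on $k$. Using a separate block of coordinates for each pair of types, we get a continuous piecewise polynomial map $\beta$ with $\beta(v)\cdot\beta(v')=\Psi(v,v')$ for distinct types. We make $\beta$ injective on each type by adding, for each type, a block that records $(z_U)_U$.

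Choose a rational $\varepsilon>0$ with $\varepsilon^2\|\beta\|^2<1/2$ everywhere, take orthonormal vectors $e_b$, and map $v$ to the unit vector
\[
\Big(\varepsilon\beta(v),\ \sqrt{1-\varepsilon^2\|\beta(v)\|^2}\;e_b\Big).
\]
Images of the same type have positive inner product, and images of distinct types have inner product $\varepsilon^2\Psi(v,v')\ge0$. So the diameter is $\sqrt2$, and it is attained exactly by the compatible pairs.
\end{proof}

\begin{lemma}\label{lem:hull}
Let $V\subseteq\R^d$ have diameter $2$ and realize $G$. Let $P$ be its convex hull, and let $K$ be the Minkowski sum of $P$ and the unit ball. The packings of at least two unit balls in $K$ correspond to the independent sets of $G$ of size at least two. Feasible solutions of the $k$-point bound for $K$ restrict to $G$, and feasible solutions of finite rank for $G$ extend to $K$.
\end{lemma}

\begin{proof}
By convexity, the set of admissible centers is $P$. By strict convexity of the squared norm, two points of $P$ are at distance at least $2$ only if they are a compatible pair in $V$. This proves everything except the statement about extension.

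Extend the map $\gamma$ continuously by Tietze's theorem. The only new constraints are those for single points, namely $\kappa(x)\le M-1$, where
\[
\kappa(x)=\|\gamma(x,\emptyset)\|^2+\|\gamma(x,\{x\})\|^2
\]
and the second term is omitted for $k=2$. To satisfy them, divide $\gamma(x,Q)$ by $\max\big(1,\kappa(x)/(M-1)\big)^{1/2}$. This factor is continuous and equals $1$ on $V$.
\end{proof}

\section{Applications}

\subsection{Fields of definition for disk packings}

\begin{theorem}\label{thm:disks}
There is an absolute constant $C$ with the following property. Let $\Scal$ be a nonempty spectrahedron \eqref{eq:S} of size $s$, and let $t\ge2$. Then there is a container $K\subseteq\R^2$, a union of at most $(st)^C$ disks of diameter $1$ with rational centers, that has a unique optimal packing by disks of diameter $1$. This packing has rational centers, and the two-point bound equals its size $M$. For every field $\F\subseteq\R$ the following are equivalent:
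\begin{itemize}
\item[(i)] $\Scal$ has a point with coordinates in $\F$;
\item[(ii)] the two-point bound has a solution over $\F$ with value $M$;
\item[(iii)] for some $k\le t$, the $k$-point bound has a solution over $\F$ with value $M$;
\item[(iv)] the bound $M$ has a certificate of level $t$ over $\F$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the container from Proposition~\ref{prop:draw}. Proposition~\ref{prop:sharp} gives uniqueness, and with Lemma~\ref{lem:convert}(i) it shows that (i) implies (ii). For $\F=\R$ this proves sharpness. Clearly (ii) implies (iii). By Lemma~\ref{lem:convert}(ii), (iii) implies (iv), and by Lemma~\ref{lem:lower}, (iv) implies (i).
\end{proof}

For these containers both the semidefinite programs and the complementary slackness conditions coming from the optimal packing are rational. The field suggested by \cite{DLM} is therefore $\Q$.

\begin{corollary}\label{cor:fields}
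There is an absolute constant $c>0$ such that containers as in Theorem~\ref{thm:disks}, with $M$ arbitrarily large, exist with either of the following properties.
\begin{itemize}
\item[(i)] For a prescribed number field $\mathbb E\subseteq\R$, the two-point bound has an optimal solution over $\mathbb E$, and the bound $M$ has a certificate of level at most $M^c$ over $\F$ only if $\mathbb E\subseteq\F$.
\item[(ii)] The bound $M$ has a certificate of level at most $M^c$ over $\F$ only if $[\F:\Q]\ge2^{M^c}$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The case $\mathbb E=\Q$ is trivial. Otherwise we use the standard moment description of a real algebraic number. Write $\mathbb E=\Q(\alpha)$ with $|\alpha|<1$. Let $g$ be the minimal polynomial of $\alpha$, and let $[a_1,a_2]$ be a rational interval that contains $\alpha$ and no other root of $g$. Consider the linear functionals $\lambda$ on $\R[X]/(g)$ with $\lambda(1)=1$ such that
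\[
\lambda(q^2)\ge0\quad\text{and}\quad\lambda\big((X-a_1)(a_2-X)q^2\big)\ge0\qquad\text{for all }q.
\]
These conditions form a rational linear matrix inequality in $x_i=\lambda(X^i)$, for $1\le i<\deg g$. The first forces $\lambda$ to vanish on the complex factors of $\R[X]/(g)$ and to be a convex combination of evaluations at real roots. The second leaves only the root $\alpha$. So $\Scal$ is the single point $(\alpha,\alpha^2,\dots)$. Apply the theorem with $t\ge s$. Then $M\le t^{2C}$, and $M\to\infty$ as $t\to\infty$.

(ii) Let $p_1,\dots,p_m$ be the first $m$ primes. The matrices
\[
\begin{pmatrix}1&p_ix_i\\p_ix_i&p_i\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}x_i&1\\1&p_ix_i\end{pmatrix}
\]
are both positive semidefinite exactly when $x_i=1/\sqrt{p_i}$. These blocks define a spectrahedron of size polynomial in $m$ whose only point generates a field of degree $2^m$. Apply the theorem with $t=m$.
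\end{proof}

\subsection{Sharpness for convex containers}

A semialgebraic container is given by a Boolean combination of polynomial inequalities over $\Q$. We write $\vartheta_k(K)$ for the $k$-point bound for packing unit balls into $K$.

\begin{theorem}\label{thm:undecidable}
For every $k\ge2$ there is a dimension $d$ for which the following problem is undecidable: given a compact convex semialgebraic container $K\subseteq\R^d$ whose optimal packings consist of $k$ unit balls, determine whether $\vartheta_k(K)=k$. For $k=2$ one can take $d=9$.
\end{theorem}

\begin{proof}
Given a machine, scale the set from Lemma~\ref{lem:realize} to diameter $2$ and form $K$ as in Lemma~\ref{lem:hull}. A description of $K$ can be computed by quantifier elimination. By Lemmas~\ref{lem:upper}, \ref{lem:halts}, and~\ref{lem:hull}, we have $\vartheta_k(K)=k$ if the machine does not halt, and
\begin{equation}\label{eq:gap}
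0<\vartheta_k(K)-k\le\frac1{\cos(\pi/n)}-1
\end{equation}
if it halts after $n$ steps. This proves the first statement.

For $k=2$ we use a smaller graph. The set $Z\cup\tau(Z)$ lies in finitely many disjoint squares. So there is an injective continuous map $\iota$ from it to $S^2$, semialgebraic over $\Q$, such that all images have positive inner products. For $i\in\mathbb Z/3\mathbb Z$ and $z\in Z$, let $v_i(z)\in(\R^3)^3$ have $\iota(z)$ in block $i$, $-\iota(\tau z)$ in block $i+1$, and $0$ in the third block. These vectors have norm $\sqrt2$. Their inner products are at least $-1$, with equality exactly for the pairs $v_i(z),v_{i+1}(\tau z)$. So they realize the graph in which these are the compatible pairs.

If the machine runs for at least $n$ steps, then the kernel $u(z)\cdot u(z')/\cos(\pi/n)$ from Lemma~\ref{lem:phase} is feasible with $M=1+1/\cos(\pi/n)$. For $n=4$ this shows that independent sets have at most two elements. If the machine halts after $n$ steps, then going three times around the orbit of $z_0$ gives a closed walk of compatible pairs of odd length $3(n+1)$, and Lemma~\ref{lem:notsharp} applies. We conclude by Lemma~\ref{lem:hull} as before.
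\end{proof}

We call a solution \emph{polynomial} if, for each $j$, the value $T(x,y,\{q_1,\dots,q_j\})$ is a real polynomial in the coordinates of $x,y,q_1,\dots,q_j$.

\begin{corollary}
Fix $k\ge2$ and consider the containers in Theorem~\ref{thm:undecidable}.
\begin{itemize}
\item[(i)] No algorithm computes from $K$ a rational number $\varepsilon>0$ such that $\vartheta_k(K)<k+\varepsilon$ implies $\vartheta_k(K)=k$.
\item[(ii)] For some $K$ the $k$-point bound is sharp but has no polynomial optimal solution.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:gap}, such an algorithm would give a computable upper bound on the running time of every halting machine.

(ii) A polynomial kernel of given degree has bounded rank, so its positive definiteness can be tested on boundedly many points. The existence of a polynomial solution of given degree with $M=k$ is therefore a first-order statement about the reals, and is decidable. If every sharp case had such a solution, then we could decide whether a machine halts by running it while searching through all degrees.
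\end{proof}

\end{document}
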